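\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}

\begin{document}

\begin{center}
\textbf{\Large An Order Barrier and the Absence of Smooth Closed Forms for an Insurer with Imperfectly Hedged CIR Rates and Exponential Claims}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Karimi, Shokrollahi and Shahmoradi study an insurer with exponential utility, a Cox--Ingersoll--Ross (CIR) short rate and exponential claims. They reduce its Hamilton--Jacobi--Bellman (HJB) equation to two coefficient functions, with a residual of order $\delta^2$ on a surplus band of radius $\delta$. We determine how far this can be improved. We assume that the claim intensity is positive, that risk aversion is below the claim-size parameter, and that the hedgeable share $k$ of the rate variance is not $1$. These conditions hold for their equation at their parameter values. We prove that the surplus derivatives of the unique short-horizon series solution, at any fixed surplus level, are algebraically independent. The same holds for the optimal stock holding. Hence no solution that is smooth up to the horizon, with suitable growth, is given by a finite formula in the surplus built from elementary or other differentially algebraic functions, whatever its coefficient functions of time and rate. Near the horizon and for all but finitely many rates, a bounded algebraic family with $d$ parameters misses such a solution by at least $c\delta^d$, and this order is attained. For $k<1$, a truncated rate and a large enough position limit, we obtain the worst-case lower bound $\delta^{d+\eta}$, for every $\eta>0$, for the value function itself, without assuming smoothness. Finally, $d$ is the highest residual order of any smooth $d$-term reduction of their equation. When $k=1$, two coefficient functions are exact.
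\end{abstract}

\section{Introduction}

Most explicit results in dynamic portfolio choice come from guessing how the value function depends on wealth. This goes back to Merton \cite{Merton}. For an insurer with exponential utility and a constant interest rate, an exponential-affine guess works for diffusive liabilities \cite{Browne} and for jump-diffusion liabilities \cite{YangZhang}. Power utility remains tractable with an unhedgeable factor \cite{Zar}, and Young \cite{Young} treats exponential utility with an affine term structure. When no guess is known, one can expand in the state \cite{Krener} or in the time to the horizon \cite{KN}.

Karimi, Shokrollahi and Shahmoradi \cite{KSS} combine exponential utility, a CIR rate and exponential claims. In their equation the guess $-\exp(-A(t,r)x-F(t,r))$ leaves a term quadratic in the surplus $x$, which they discard. They assert that the interplay of rates and claims rules out a closed form, and that an exact solution needs all powers of $x$ \cite[Remark 4.1 and the discussion after Proposition 4.3]{KSS}. Their calculation shows that one guess fails. It leaves open whether a sum of exponentials, a rational exponent or a special function could be exact, or could gain accuracy faster than a Taylor polynomial.

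The closest negative results concern particular methods. Bordag and Yamshchikov \cite{BY} list the reductions of a three-dimensional portfolio equation that come from Lie symmetries. Au \cite{Au} excludes polynomial solutions of a Bayesian mean--variance equation by counting degrees. Invariant families of functions have been studied for nonlinear evolution equations \cite{KMO} and for forward-rate models \cite{FT}. Invariance is required for every initial condition in the family, so its failure does not decide whether one given solution has a formula. We know of no earlier result for the insurer's equation that excludes closed forms in general or bounds their error from below.

This paper proves both kinds of statement. Let $k$ be the share of the rate variance that the equation treats as hedgeable. Under Assumption~\ref{ass} and for every $k\ne1$, no polynomial relation holds among time, the rate and the surplus derivatives of the short-horizon series solution (Theorem~\ref{thm:main}). No genericity of the parameters is needed. For smooth solutions, this excludes closed forms and limits algebraic families with $d$ parameters to accuracy $\delta^d$ near the horizon (Theorem~\ref{thm:smooth}). Almost the same bound holds for the value function with $k<1$, a truncated rate and bounded positions (Theorem~\ref{thm:value}). A separate argument gives the optimal residual order (Theorem~\ref{thm:residual}).

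The main proof uses the pole of the claims' moment generating function. In an expansion for large rates, this pole produces logarithmic singularities at infinitely many complex values of the accumulated interest. We compute their leading coefficients and show that no polynomial relation is compatible with all of them. Proving independence through monodromy is a known technique for polylogarithms \cite{MPH}. Our contribution is the scaling and the calculation that make it apply to this nonlinear equation.

Section~\ref{sec:pre} defines closed forms and approximating families, and Section~\ref{sec:model} gives the model. Section~\ref{sec:control} proves the independence theorem. Section~\ref{sec:limits} derives the lower bounds, and Section~\ref{sec:conclusion} concludes. Two technical proofs are in the appendix.

\section{Preliminaries and Notation}\label{sec:pre}

Fix a reference surplus $\bar x\in\R$; the choice in \cite{KSS} is $\bar x=0$. Write
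\[
\|f\|_\delta=\sup_{|x-\bar x|\le\delta}|f(x)|,\qquad
j^df=\bigl(f(\bar x),f'(\bar x),\dots,f^{(d)}(\bar x)\bigr).
\]
For a ring $\mathcal B$, the symbols $\mathcal B[[\epsilon]]$ and $\mathcal B((\epsilon))$ denote formal power series and formal Laurent series with finitely many negative powers. Elements are \emph{algebraically independent over $\mathcal B$} if no nonzero polynomial with coefficients in $\mathcal B$ vanishes on finitely many of them.

\begin{definition}[Closed form]\label{def:closed}
A smooth function $f$ has complexity at most $n$ if $Q(x,f,f',\dots,f^{(n)})=0$ near $\bar x$ for some nonzero real polynomial $Q$ of degree at most $n$. A function $g(t,x,r)$ has a closed form in the surplus on a set of states $(t,r)$ if the complexity of $g(t,\cdot,r)$ is bounded on that set.
\end{definition}

To see what this covers, let $\Phi(a,x)$ be an analytic formula on a connected domain, built from $x$ and finitely many parameters $a$ by arithmetic and composition with differentially algebraic functions. These are the solutions of algebraic differential equations \cite{Rubel}. They include exponentials, logarithms, powers, and the Lambert, Bessel and hypergeometric functions. The $x$-derivatives of $\Phi$ lie in a field of finite transcendence degree over $\R$, so they satisfy one polynomial relation for all $a$. Thus $\Phi(a(t,r),x)$ has a closed form for \emph{arbitrary} coefficient functions $a(t,r)$.

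\begin{definition}[Algebraic family]
A $d$-parameter algebraic family is a set $\mathcal F$ of functions, bounded in $C^{d+1}$ on a neighborhood of $\bar x$, for which some nonzero polynomial $P$ in $d+1$ variables satisfies $P(j^df)=0$ for all $f\in\mathcal F$.
\end{definition}

Such a $P$ exists whenever the $d+1$ entries of $j^df$ are algebraic functions of $d$ parameters. Examples are rational functions with $d$ free coefficients, exponentials of polynomials of degree $d-1$, and sums of $d/2$ exponentials with free weights and exponents. Some restriction of this kind is necessary, since any solution $V(t,\cdot,r)$ is itself a family with the two parameters $t$ and $r$.

\begin{proposition}[Polynomial tests]\label{prop:test}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $n$ there are $m$ and a nonzero polynomial $P$ such that $P(j^mf)=0$ whenever $f$ has complexity at most $n$.
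\item Let $\mathcal F$ be a $d$-parameter algebraic family with polynomial $P$. For $g$ in a bounded subset of $C^{d+1}$ and small $\delta$,
\[
\inf_{f\in\mathcal F}\|g-f\|_\delta\ge c\,|P(j^dg)|\,\delta^d-C\delta^{d+1},
\]
where $c,C>0$ do not depend on $g$ or $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The monomials of degree at most $n$ in $x,y,\dots,y^{(n)}$ are linearly independent over $\R$, the field of constants of the differential field $\R(x,y,y',\dots)$. Their Wronskian is therefore a nonzero polynomial in $x,y,y',\dots$. It vanishes at $y=f$ if $f$ has complexity at most $n$. Divide it by the highest possible power of $x-\bar x$ and set $x=\bar x$.

(ii) Since $P$ is Lipschitz on bounded sets, $|j^d(g-f)|\ge c|P(j^dg)|$. By rescaling and equivalence of norms, a polynomial $p$ of degree at most $d$ satisfies $\|p\|_\delta\ge c_d\,\delta^d|j^dp|$ for $\delta\le1$. Apply this to the Taylor polynomial of $g-f$.
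\end{proof}

\section{Model Setup}\label{sec:model}

The short rate and the surplus follow
\begin{align*}
dr_t&=\kappa(\theta-r_t)\,dt+\sigma\sqrt{r_t}\,dW^r_t,\\
dX_t&=\bigl(r_tX_t+u_t\cdot\zeta(r_t)-\alpha\bigr)\,dt+u_t\cdot dW_t-\beta\,dW^L_t-dC_t .
\end{align*}
Here $W$ is a vector of independent Brownian motions driving the traded assets, $\zeta$ is the vector of their risk premia, and $u$ is the insurer's exposure to them. We have $d\langle W,W^r\rangle_t=\varrho\,dt$ for a constant vector $\varrho$, and we put
\[
k=|\varrho|^2 .
\]
The process $C$ is compound Poisson with intensity $\lambda$ and claims $Y\sim\mathrm{Exp}(\xi)$. As in the generator of \cite{KSS}, the liabilities are independent of the market. The insurer maximizes $\E[-e^{-\gamma X_T}]$.

\begin{assumption}\label{ass}
We have $\sigma>0$, $\lambda>0$ and $0<\gamma<\xi$. Moreover $\zeta(r)=\zeta_0+\zeta_1\sqrt r+\zeta_2r$ with constant vectors $\zeta_i$ and $\zeta_2\ne0$. The amount held in the stock is $e_S\cdot u$ for a constant vector $e_S$ with $e_S\cdot\zeta\not\equiv0$.
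\end{assumption}

This assumption is in force throughout. In \cite{KSS} the stock has Sharpe ratio $z_S=(\mu_S-r)/\sigma_S$ and correlation $\rho\in(-1,1)$ with the rate. A CIR bond has Sharpe ratio $z_P=z\sqrt r$ for a constant $z$, possibly zero. With $\bar\rho=\sqrt{1-\rho^2}$, orthogonalizing the two assets gives
\[
\zeta=\bigl(z_S,\ (z_P-\rho z_S)/\bar\rho\bigr),\qquad e_S=\sigma_S^{-1}(1,-\rho/\bar\rho).
\]
Three cases should be distinguished.
\begin{enumerate}[label=(\alph*)]
\item The Hamiltonian used in \cite[Section 4]{KSS} has no covariation term between the bond and the rate. It corresponds to $\varrho=(\rho,-\rho^2/\bar\rho)$ and $k=\rho^2/(1-\rho^2)$. The baseline values there are $\rho=-0.3$, $\gamma=\lambda=0.5$ and $\xi=1.2$, so $k=9/91$.
\item If only the stock and cash are traded, then $\zeta=z_S$, $e_S=1/\sigma_S$, $\varrho=\rho$ and $k=\rho^2<1$.
\item If the bond is driven by $W^r$, as described in \cite[Section 3]{KSS}, and its covariation with the rate is kept, then $\varrho=(\rho,\bar\rho)$ and $k=1$.
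\end{enumerate}
Case (a) allows $k>1$, where the equation below has no control interpretation. Only Theorem~\ref{thm:value} uses that interpretation.

\section{Stochastic Control and Independence of the Surplus Derivatives}\label{sec:control}

Let $\tau=T-t$. The controlled generator is
\begin{align*}
\mathcal L^uV&=-V_\tau+\mathcal L_0V+u\cdot\bigl(\zeta V_x+\sigma\sqrt r\,\varrho V_{xr}\bigr)+\tfrac12|u|^2V_{xx},\\
\mathcal L_0V&=(rx-\alpha)V_x+\tfrac12\beta^2V_{xx}+\lambda\E[V(x-Y)-V(x)]+\kappa(\theta-r)V_r+\tfrac12\sigma^2rV_{rr}.
\end{align*}
If $V_{xx}<0$, the maximizer is $u^*=-(\zeta V_x+\sigma\sqrt r\,\varrho V_{xr})/V_{xx}$, and the HJB equation reads
\begin{equation}\label{eq:HJB}
V_\tau=\mathcal HV:=\mathcal L_0V-\frac{|\zeta V_x+\sigma\sqrt r\,\varrho V_{xr}|^2}{2V_{xx}},
\qquad V|_{\tau=0}=-e^{-\gamma x}.
\end{equation}
We write $\pi=e_S\cdot u^*$ for the optimal stock holding.

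By a \emph{smooth solution} we mean a $C^\infty$ solution of \eqref{eq:HJB} on $(t_0,T]\times\R\times J$, for some $t_0<T$ and open interval $J\subset(0,\infty)$, with the following properties. First, $V_{xx}<0$. Second, $V$ and each of its derivatives is $O(e^{\gamma'|x|})$ as $x\to-\infty$ for some $\gamma'<\xi$, locally uniformly in $(t,r)$. No condition is imposed at the ends of $J$.

\begin{lemma}[Short-horizon series]\label{lem:series}
Let $\mathcal P=\R[r^{1/2},r^{-1/2}]$. Equation \eqref{eq:HJB} has a unique formal solution $\hat V\in e^{-\gamma x}\mathcal P[x][[\tau]]$. It is the Taylor series at $\tau=0$ of every smooth solution.
\end{lemma}

\begin{proof}
Since $\gamma<\xi$, the operator $\mathcal L_0$ preserves $e^{-\gamma x}\mathcal P[x]$. The series $e^{\gamma x}\hat V_{xx}$ starts with $-\gamma^2$ and so is invertible. The coefficient of $\tau^n$ in \eqref{eq:HJB} thus determines the coefficient of $\tau^{n+1}$ in $\hat V$ from the earlier ones. For a smooth solution the growth bound permits differentiation under the expectation, which gives the same recursion.
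\end{proof}

We first dispose of the perfectly hedged case. Dividing risk aversion by a bond price is a known device; compare \cite{Young}.

\begin{proposition}[Exact reduction for $k=1$]\label{prop:k1}
If $k=1$, then $\hat V=-\exp(-Ax-F)$ with $A,F\in\mathcal P[[\tau]]$.
\end{proposition}

\begin{proof}
For $V=-\exp(-Ax-F)$, the quotient $(\mathcal HV-V_\tau)/V$ is a polynomial in $x$ of degree at most two, with quadratic term
\[
\tfrac12(1-k)\,\sigma^2rA_r^2\,x^2 .
\]
Let $k=1$ and $\mathcal G=\bigl(\kappa(\theta-r)-\sigma\sqrt r\,\varrho\cdot\zeta\bigr)\partial_r+\frac12\sigma^2r\partial_r^2$. The other two coefficients vanish when $p=\gamma/A$ solves the bond-pricing equation $p_\tau=\mathcal Gp-rp$ and
\[
F_\tau=\mathcal GF-\sigma^2r\frac{A_r}{A}F_r+\frac12\Bigl|\zeta+\sigma\sqrt r\,\varrho\frac{A_r}{A}\Bigr|^2-\alpha A-\frac12\beta^2A^2-\frac{\lambda A}{\xi-A}.
\]
Solve these recursively from $p=1$ and $F=0$ at $\tau=0$, and apply Lemma~\ref{lem:series}.
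\end{proof}

So in case (c) the guess of \cite{KSS} leaves no residual. For every other $k$ the situation is the opposite. Let $\phi=\log(-\hat V)$, and let $\hat\pi$ be the stock holding computed from $\hat V$.

\begin{theorem}[Algebraic independence]\label{thm:main}
Let $k\ne1$ and $\bar x\in\R$, and let $\hat g$ be any one of $\hat V$, $\phi$ and $\hat\pi$. Then the series
\[
\partial_x^n\hat g\,\big|_{x=\bar x}\in\mathcal P[[\tau]],\qquad n=0,1,2,\dots,
\]
are algebraically independent over $\R[\tau,r]$.
\end{theorem}

The proof takes three lemmas. The first regroups the series in the variables
\[
R=r\tau,\qquad \epsilon=r^{-1/2},\qquad Z=\epsilon^4\,\Gamma x,\qquad\text{where }\Gamma=\gamma e^R .
\]
This is a formal rearrangement. It does not require a solution to exist for large $r$.

The equation $\Gamma=\xi$ has the roots
\[
L_j=\log(\xi/\gamma)+2\pi\mathrm i j,\qquad j\in\mathbb Z .
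\]
They lie on the boundary of the half-plane $\Omega=\{\operatorname{Re}R<\log(\xi/\gamma)\}$, which contains $0$. Let $\cA_j$ be the ring of polynomials in $\ell_j=\log(L_j-R)$ whose coefficients are meromorphic germs at $L_j$. Since $\ell_j$ is transcendental over these germs, there is a derivation
\[
\cN_j=\partial/\partial\ell_j
\]
of $\cA_j$. It kills meromorphic functions and commutes with $\partial_R$. We apply it to series coefficient by coefficient.

Let $\cA$ be the ring of holomorphic functions on $\Omega$ that agree near each $L_j$ with an element of $\cA_j$. It is an integral domain containing $1/(\xi-\Gamma)$ and all entire functions. It is closed under $\partial_R$ and, by integration by parts, under $\int_0^R$. Expanding at $R=0$ and substituting $R=\tau\epsilon^{-2}$ embeds $\cA((\epsilon))$ in $\C((\epsilon))[[\tau]]$, which also contains $\mathcal P[[\tau]]$. Identities between the two kinds of series refer to this substitution.

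\begin{lemma}[Rescaled equation]\label{lem:rescale}
We have $\phi=r^2S$, where $S\in\cA[[\epsilon,Z]]$, $S\equiv-Z$ modulo $(\epsilon,Z)^2$, and $S|_{R=0}=-Z$. Put
\[
D=R\partial_R+(R-2)Z\partial_Z-\tfrac12\epsilon\partial_\epsilon,\qquad G=(D+2)S,\qquad \tilde\zeta=\zeta_2+\epsilon\zeta_1+\epsilon^2\zeta_0 .
\]
Then
\begin{equation}\label{eq:S}
\begin{aligned}
S_R={}&\frac{\sigma^2}2G^2-\frac{\bigl|\epsilon\tilde\zeta+\sigma\varrho\,(G+\epsilon^4G_Z/S_Z)\bigr|^2}{2\,(1+\epsilon^4S_{ZZ}/S_Z^2)}
+\kappa(\theta\epsilon^4-\epsilon^2)G+\frac{\sigma^2}2\epsilon^4(D+1)G\\
&+\epsilon^6\Bigl[-\alpha\Gamma S_Z+\tfrac12\beta^2\Gamma^2(S_Z^2+\epsilon^4S_{ZZ})+\lambda\bigl(\E[e^{\Gamma Y}e^\Delta]-1\bigr)\Bigr],
\end{aligned}
\end{equation}
where
\[
\Delta=-\Gamma Y(1+S_Z)+\sum_{i\ge2}\epsilon^{4i-4}\frac{(-\Gamma Y)^i}{i!}\,\partial_Z^iS .
\]
The expectation is taken termwise, using $\E[Y^ie^{\Gamma Y}]=\xi\,i!/(\xi-\Gamma)^{i+1}$. The corresponding solution $S^\circ$ for $\lambda=0$ has entire coefficients.
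\end{lemma}

\begin{proof}
See Appendix~\ref{app:rescale}.
\end{proof}

Write $S_0$ and $G_0$ for $S$ and $G$ at $\epsilon=0$, and set
\[
D_0=R\partial_R+(R-2)Z\partial_Z,\qquad b=\tfrac12(1-k)\sigma^2 .
\]
Note that $S_{0,Z}=-1+O(Z)$ and $G_0=-RZ+O(Z^2)$.

\begin{lemma}[Logarithmic terms]\label{lem:log}
Let $k\neq1$. Then $S_0\in\R[R][[Z]]$, and there is a series $M=\sum_nM_n(L,R)Z^n$, with $M_n\in\R[L,R]$, such that
\[
\cN_jS=\lambda\epsilon^6M(L_j,R,Z)+O(\epsilon^7)\qquad\text{for all }j\in\mathbb Z.
\]
The polynomial $M_n$ has degree $2n$ in $L$. Its leading coefficient is $-c_n(-b)^n$ for a constant $c_n>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the first term that depends on the claims.}
The equations for $S$ and $S^\circ$ agree modulo $\epsilon^6$. Hence $S=S^\circ+\lambda\epsilon^6K+O(\epsilon^7)$ with $K\in\cA[[Z]]$. Since $\cN_jS^\circ=0$, we must compute $\cN_jK$. With $\psi(A)=A/(\xi-A)$, equation \eqref{eq:S} gives
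\begin{equation}\label{eq:S0K}
\partial_RS_0=b\,G_0^2,\qquad K_R=2b\,G_0\,(D_0-1)K+\psi(-\Gamma S_{0,Z}),
\end{equation}
with $S_0=-Z$ and $K=0$ at $R=0$. Because $G_0=O(Z)$, these equations determine the coefficients in $Z$ recursively. It therefore suffices to find solutions analytic near $(R,Z)=(0,0)$ with $S_0=-Z+O(Z^2)$.

\emph{Step 2: characteristics.}
In the original variables, $\varphi=r^2S_0$ and $\chi=K/r$ must satisfy
\[
\varphi_\tau=rx\varphi_x+br\varphi_r^2,\qquad
\chi_\tau=rx\chi_x+2br\varphi_r\chi_r+\psi(-\varphi_x),
\]
with $\varphi=-\gamma x$ and $\chi=0$ at $\tau=0$. Writing $p=\varphi_x$ and $q=\varphi_r$, the characteristic system is
\[
\dot x=-rx,\quad \dot r=-2brq,\quad \dot p=rp,\quad \dot q=xp+bq^2,\quad
\dot\varphi=-brq^2,\quad \dot\chi=\psi(-p).
\]
Start it at $(x_0,r_0)$ and put $\omega^2=-b\gamma x_0$. The product $xp$ is constant, and
\[
bq=\omega\tan\omega\tau,\quad r=r_0\cos^2\omega\tau,\quad p=-\gamma e^{I},\quad x=x_0e^{-I},\quad
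I=r_0\int_0^\tau\cos^2\omega s\,ds .
\]
Also $\varphi=-\gamma x_0(1+I-r_0\tau)$. These expressions are analytic in $\omega^2$, whose sign is immaterial.

Set $h=r/r_0$ and $w=\omega^2/r_0^2$. The relations above become
\[
w=-bZh^2e^{I-R},\qquad h=\cos^2(\sqrt w\,R/h),\qquad I=\int_0^{R/h}\cos^2(\sqrt w\,s)\,ds .
\]
By the implicit function theorem, $w,h,I$ are analytic functions of $(R,Z)$ near the origin. Iterating the three equations shows that they lie in $\R[R][[Z]]$, with
\begin{equation}\label{eq:whI}
w=-bZ+O(Z^2),\qquad h=1+O(Z),\qquad I=R+O(Z).
\end{equation}
In particular $S_0=-Ze^{I-R}(1+I-R/h)$ lies in $\R[R][[Z]]$ and equals $-Z+O(Z^2)$.

\emph{Step 3: integration in the accumulated interest.}
Let $\vartheta$ be the local inverse of $y\mapsto\int_0^y\cos^2s\,ds$. It is odd and solves $\vartheta'=\sec^2\vartheta$. The function $\sec^2$ is even with positive even Taylor coefficients. Hence $\vartheta(y)=y+\cdots$ has nonnegative coefficients, and
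\[
\vartheta'(y)=\sum_{n\ge0}c_ny^{2n}\qquad\text{with every }c_n>0 .
\]
In $\chi=\int_0^\tau\psi(\gamma e^{I(s)})\,ds$ substitute $v=I(s)$. Then $\omega s=\vartheta(\omega v/r_0)$ and $ds=r_0^{-1}\vartheta'(\omega v/r_0)\,dv$. This gives
\begin{equation}\label{eq:K}
K=h\sum_{n\ge0}c_nw^nH_n(I),\qquad H_n(y)=\int_0^yv^{2n}\frac{\gamma e^v}{\xi-\gamma e^v}\,dv .
\end{equation}

Expand $H_n(I)=\sum_iH_n^{(i)}(R)(I-R)^i/i!$. By \eqref{eq:whI}, each coefficient in $Z$ of \eqref{eq:K} is then a finite sum, so the identity extends coefficientwise to $\Omega$. The function $\gamma e^v/(\xi-\gamma e^v)$ has a simple pole with residue $-1$ at $L_j$. Thus $\cN_jH_n=-L_j^{2n}$, while $H_n^{(i)}$ is meromorphic for $i\ge1$. It follows that $\cN_jK=M(L_j,R,Z)$ with
\[
M=-h\sum_{n\ge0}c_nw^nL^{2n}.
\]
The degrees and leading coefficients are read off from \eqref{eq:whI}.
\end{proof}

Let $\mathcal K\subset\cA((\epsilon))$ be the ring of Laurent series with entire coefficients. It is killed by every $\cN_j$. It contains $\tau=R\epsilon^2$, $r=\epsilon^{-2}$, and the units $\epsilon$ and $\Gamma$.

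\begin{lemma}[Independence criterion]\label{lem:criterion}
Let $B\in\cA[[\epsilon,Z]]$. Suppose that for some $m$ and all $j\in\mathbb Z$,
\[
\cN_jB=\epsilon^m\sum_{n\ge0}Q_n(L_j,R)Z^n+O(\epsilon^{m+1}),
\]
where the $Q_n\in\C[L,R]$ are nonzero and have distinct degrees in $L$. Then the series $\partial_x^nB|_{x=\bar x}$, $n\ge0$, are algebraically independent over $\mathcal K$.
\end{lemma}

\begin{proof}
Since $\partial_x=\epsilon^4\Gamma\partial_Z$, it suffices to treat $f_n=\partial_Z^nB|_{Z=\epsilon^4\Gamma\bar x}$. These satisfy
\[
\cN_jf_n=n!\,\epsilon^mQ_n(L_j,R)+O(\epsilon^{m+1}).
\]
Suppose $P(f_0,\dots,f_d)=0$ for a nonzero polynomial $P$ over $\mathcal K$ of least total degree. By minimality, not all of the series $(\partial_nP)(f)$ vanish. Take the lowest power of $\epsilon$ occurring in any of them, and let $p_n\in\cA$ be its coefficient in $(\partial_nP)(f)$.

Applying $\cN_j$ to the relation gives $\sum_n(\partial_nP)(f)\,\cN_jf_n=0$. Its lowest coefficient is
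\[
\sum_{n\le d}n!\,p_n(R)\,Q_n(L_j,R)=0 .
\]
This holds in $\Omega$ near $L_j$, and hence throughout $\Omega$. For each $R\in\Omega$, the polynomial $\sum_nn!\,p_n(R)Q_n(L,R)$ in $L$ therefore has infinitely many roots, so it is zero. The $Q_n$ have distinct degrees and $\cA$ is a domain, so every $p_n$ is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The logarithm of the value.}
Lemmas~\ref{lem:log} and~\ref{lem:criterion} apply to $B=S$. Hence the series $\phi_n=\partial_x^n\phi|_{x=\bar x}$ are algebraically independent over $\mathcal K\supset\R[\tau,r]$.

\emph{The value.}
Let $v_n=\partial_x^n\hat V|_{x=\bar x}$. We show that $v_0$ is transcendental over $\cA((\epsilon))$ by the standard argument for exponentials (compare \cite{Rosenlicht}). A dot denotes $\partial_\tau$, which acts on $\cA((\epsilon))$ as $\epsilon^{-2}\partial_R$. We have $\dot v_0=\dot\phi_0v_0$. By \eqref{eq:S},
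\[
S|_{Z=0}=-\tfrac12|\zeta_2|^2R\epsilon^2+O(\epsilon^3),
\]
so $\dot\phi_0$ has order exactly $-4$ in $\epsilon$.

Suppose $\sum_ia_iv_0^i=0$ is a nontrivial relation over $\cA((\epsilon))$ with the fewest nonzero terms. It has at least two, say $a_i$ and $a_l$. Differentiate it and use the original relation to eliminate the term of index $l$. By minimality all remaining coefficients vanish, so
\[
(l-i)\,\dot\phi_0\,a_ia_l=a_l\dot a_i-a_i\dot a_l .
\]
The left side has order $\operatorname{ord}(a_ia_l)-4$, and the right side has order at least $\operatorname{ord}(a_ia_l)-2$. This is impossible.

Thus $v_0,\phi_1,\dots,\phi_d$ are algebraically independent over $\R(\tau,r)$. They generate the same field as $v_0,\dots,v_d$, because $v_n/v_0-\phi_n$ is a polynomial in $\phi_1,\dots,\phi_{n-1}$. So $v_0,\dots,v_d$ are independent too.

\emph{The stock holding.}
We have $\hat\pi=-\epsilon^{-3}\Gamma^{-1}B$, where
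\[
B=\frac{\epsilon\,e_S\cdot\tilde\zeta+\sigma\,(e_S\cdot\varrho)\,(G+\epsilon^4G_Z/S_Z)}{S_Z+\epsilon^4S_{ZZ}/S_Z}.
\]
If $e_S\cdot\varrho\ne0$, Lemma~\ref{lem:log} gives
\[
\cN_jB=\lambda\sigma(e_S\cdot\varrho)\,\epsilon^6\left[\frac{(D_0-1)M}{S_{0,Z}}-\frac{G_0M_Z}{S_{0,Z}^2}\right]_{L=L_j}+O(\epsilon^7).
\]
The coefficient of $Z^n$ in the bracket involves only $M_0,\dots,M_n$. Its term in $L^{2n}$ is that of $M_n$ multiplied by
\[
-\bigl(n(R-2)-1\bigr)+nR=2n+1 .
\]
So it has degree exactly $2n$ in $L$.

If $e_S\cdot\varrho=0$, then $e_S\cdot\tilde\zeta\ne0$, and the lowest coefficient in $\epsilon$ of $\cN_jB$ is a fixed nonzero multiple of $M_Z/S_{0,Z}^2$. Its coefficient of $Z^n$ has degree $2n+2$ in $L$. In both cases Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Limits of Finite Reductions and Economic Implications}\label{sec:limits}

We now pass from series to functions, beginning with smooth solutions.

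\begin{theorem}[No closed form, and the order barrier]\label{thm:smooth}
Let $k\ne1$, let $V$ be a smooth solution, and let $g$ be one of $V$, $\log(-V)$ and $\pi$.
\begin{enumerate}[label=(\roman*)]
\item The function $g$ has no closed form in the surplus on any set $(t_1,T)\times J'$, where $t_0\le t_1<T$ and $J'\subset J$ is a nonempty open interval.
\item Let $\mathcal F$ be a $d$-parameter algebraic family. For all but finitely many $r\in J$, and all $t<T$ close enough to $T$ (depending on $r$), there is $c>0$ with
\[
\inf_{f\in\mathcal F}\|g(t,\cdot,r)-f\|_\delta\ge c\,\delta^d\qquad\text{for all small }\delta .
\]
\item The order $\delta^d$ is attained by a $d$-parameter algebraic family.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be any nonzero real polynomial in $m+1$ variables. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:lead}
P(j^m\hat g)=p(r)\,\tau^\nu+O(\tau^{\nu+1})
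\end{equation}
for some $\nu\ge0$ and nonzero $p\in\mathcal P$. The function $p$ has finitely many positive zeros. At any other $r\in J$, Lemma~\ref{lem:series} shows that $P(j^mg(t,\cdot,r))\ne0$ for all small $\tau>0$. Parts (i) and (ii) now follow from the two parts of Proposition~\ref{prop:test}. For (iii), use Taylor polynomials of degree $d-1$.
\end{proof}

For $g=\log(-V)$ and $d=2$, the family in (iii) is the guess of \cite{KSS}. No other algebraic family with two parameters has a better order, even if it is fitted to the exact solution separately at each state.

We do not prove that smooth solutions exist. Part (i) does not depend on this, since it says that any search for a smooth closed-form solution must fail. For the error bound, the next theorem removes the smoothness assumption at a small cost in the exponent.

Let $k<1$ and $J=(r_-,r_+)$ with $0<r_-<r_+<\infty$. Fix a position limit $\bar u>\sup_J|\zeta|/\gamma$. Let $\varsigma$ be the minimum of $T$ and the exit time of the rate from $J$, and define
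\[
V^*(t,x,r)=\sup_{|u|\le\bar u}\E\bigl[-e^{-\gamma X_\varsigma}\bigm| X_t=x,\ r_t=r\bigr],
\]
where the supremum is over progressively measurable controls.

\begin{theorem}[Lower bound for the value function]\label{thm:value}
In this setting let $\mathcal F$ be a $d$-parameter algebraic family. For all but finitely many $r\in J$ and every $\eta>0$, there are times $t_\delta\to T$ such that
\[
\inf_{f\in\mathcal F}\|V^*(t_\delta,\cdot,r)-f\|_\delta\ge\delta^{d+\eta}\qquad\text{for all small }\delta .
\]
\end{theorem}

\begin{proof}
Let $V_N$ be $\hat V$ truncated after $\tau^N$. Appendix~\ref{app:value} shows that, for every $N\ge1$ and $r\in J$,
\begin{equation}\label{eq:expansion}
\|V^*(t,\cdot,r)-V_N(t,\cdot,r)\|_1=O(\tau^{N+1})\qquad(\tau\to0).
\end{equation}
Apply \eqref{eq:lead} to $\hat g=\hat V$ and the polynomial of $\mathcal F$, and take $r$ with $p(r)\ne0$. For $N>\nu$ and small $\tau$ and $\delta$, Proposition~\ref{prop:test}(ii), applied to $V_N$, gives
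\[
\inf_{f\in\mathcal F}\|V^*-f\|_\delta\ge c\,\tau^\nu\delta^d-C\delta^{d+1}-C\tau^{N+1}.
\]
We may assume $\eta<1$. Take $\tau=\delta^{\eta/(\nu+1)}$, and fix $N$ so large that $\tau^{N+1}\le\delta^{d+1}$. The right side then exceeds $\delta^{d+\eta}$ for small $\delta$.
\end{proof}

In \cite[Proposition 4.5]{KSS}, accuracy is measured by a residual at $\bar x=0$. For the residual of the full equation \eqref{eq:HJB}, the family need not be algebraic.

\begin{definition}[Reduction of order $m$]
A $d$-term reduction consists of a smooth family $\Phi(a,x)$, for $a$ near $a^0\in\R^d$, and a system $a_\tau=\Psi(r,a,a_r,a_{rr})$ with $\Psi$ smooth and $r$ in an open interval. We require that $\Phi(a^0,x)=-e^{-\gamma x}$ and that the claim term of $\mathcal H\Phi$ is finite. The reduction has order $m$ if, for all values of $(r,a,a_r,a_{rr})$,
\[
\mathcal H[\Phi(a(r),x)]-\partial_a\Phi\cdot\Psi=O(x^m)\qquad(x\to0).
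\]
\end{definition}

The next proof uses the tangency conditions familiar from invariant families \cite{KMO,FT}, keeping track of their order of vanishing.

\begin{theorem}[Optimal residual order]\label{thm:residual}
Let $k\ne1$, and suppose that $\varrho=0$ or $\varrho\cdot\zeta\not\equiv0$, as in cases (a) and (b). The highest order of a $d$-term reduction is exactly $d$.
\end{theorem}

\begin{proof}
For $\Phi=-e^{-\gamma x}(1+\sum_{i=1}^da_ix^{i-1})$, choosing $\Psi$ to cancel the first $d$ Taylor coefficients gives order $d$.

Conversely, consider a reduction of order $m\ge2$. Primes denote derivatives in $x$, and subscripts denote derivatives in $a$. Write $f\equiv0$ if $f=\sum_ig_i(a)\Phi_i+x^mE(a,x)$ with $g_i$ and $E$ smooth near $(a^0,0)$.

The functions $1$, $r$ and $|\zeta(r)|^2$ are linearly independent. Combining the residuals at three suitable rates, with $a_r=a_{rr}=0$, therefore gives
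\[
x\Phi'\equiv0,\qquad \Phi'^2/\Phi''\equiv0 .
\]
The odd and even parts of the residual in $a_r$ give, after polarization,
\[
k\,\Phi'\Phi_j'/\Phi''\equiv0,\qquad \Phi_{ij}\equiv k\,\Phi_i'\Phi_j'/\Phi'' .
\]
The first of these uses the hypothesis on $\varrho$. Write $x\Phi'=\sum_ig_i\Phi_i+x^mE$ and differentiate in $a_j$. We obtain
\[
x\Phi_j'\equiv\sum_ig_i\Phi_{ij}\equiv k\,\Phi_j'\,\frac{(x\Phi'-x^mE)'}{\Phi''}
\equiv kx\Phi_j'-km\,x^{m-1}\frac{E\,\Phi_j'}{\Phi''}.
\]

Let $\mathcal T$ be the span of the $\Phi_i(a^0,\cdot)$ in $\R[x]/(x^m)$. Since $k\ne1$, there is a constant $\mu$ such that
\[
xf'+\mu f'(0)x^{m-1}\in\mathcal T\qquad\text{for all }f\in\mathcal T .
\]
The first two relations show that $e^{-\gamma x}$ and $xe^{-\gamma x}$ lie in $\mathcal T$. Taking $f=e^{-\gamma x}$ gives $\mu x^{m-1}\in\mathcal T$, so $x\partial_x$ preserves $\mathcal T$. By induction $x^ne^{-\gamma x}\in\mathcal T$ for every $n$. Hence $m=\dim\mathcal T\le d$.
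\end{proof}

\begin{remark}[Cost of a simple investment rule]
For a smooth solution, a feedback rule $u$ loses value at the rate $-\mathcal L^uV=\frac12|V_{xx}|\,|u-u^*|^2$. Suppose that $k\ne1$ and that the rule's stock holding lies in a $d$-parameter algebraic family. At the states described in Theorem~\ref{thm:smooth}(ii), the loss rate is then at least $c\delta^{2d}$ somewhere in the band. A rule that ignores the surplus, such as the projected strategy of \cite{KSS}, has $d=1$. No retuning of such a rule brings this rate below order $\delta^2$. This is a bound on the instantaneous loss, not on the expected loss over the whole horizon.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the number $k$ decides whether the insurer's equation can be reduced. For $k=1$, the two coefficient functions of \cite{KSS} are exact. For every other $k$, including the value in their equation at baseline, the surplus derivatives of the series solution satisfy no algebraic relation. Smooth solutions then have no closed form in the sense of Definition~\ref{def:closed}, and each further parameter of an algebraic family buys at most one further power of $\delta$.

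The bounds are local in the surplus and are established near the horizon. Their constants may be small, so they are consistent with good numerical accuracy. They do not exclude infinite series or integral transforms. The independence proof needs $\lambda>0$, and we leave the claim-free case open. We also leave open whether the $d$-term reductions converge on a fixed band as $d\to\infty$.

\appendix
\section{Technical Proofs}

\subsection{Proof of the Rescaled Equation (Lemma~\ref{lem:rescale})}\label{app:rescale}

Dividing \eqref{eq:HJB} by $\hat V=-e^\phi$ gives
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi_\tau-rx\phi_x={}&\tfrac12\sigma^2r(\phi_r^2+\phi_{rr})+\kappa(\theta-r)\phi_r
-\frac{|\zeta+\sigma\sqrt r\,\varrho\,(\phi_r+\phi_{xr}/\phi_x)|^2}{2\,(1+\phi_{xx}/\phi_x^2)}\\
&-\alpha\phi_x+\tfrac12\beta^2(\phi_x^2+\phi_{xx})+\lambda\bigl(\E e^{\phi(x-Y)-\phi(x)}-1\bigr).
\end{aligned}
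\end{equation}
The recursion in powers of $\tau$ shows that this equation has only one solution with initial value $-\gamma x$, even in the larger ring $\C[x]((\epsilon))[[\tau]]$.

\medskip\noindent\textbf{Step 1: Construct $S$.}
Let $\mathfrak m=(\epsilon,Z)$, and let $S\in\cA[[\epsilon,Z]]$ satisfy $S\equiv-Z$ modulo $\mathfrak m^2$. Then $S_Z$ is invertible and $G\in\mathfrak m$. The series $\Delta$ has no constant term in $(\epsilon,Z)$, and its coefficients are polynomials in $Y$. So the right side of \eqref{eq:S}, which we call $\mathcal R(S)$, is a well-defined element of $\mathfrak m^2$.

Changing $S$ by an element of $\mathfrak m^n$, with $n\ge2$, changes $\mathcal R(S)$ by an element of $\mathfrak m^{n+1}$. Indeed, $D$ preserves $\mathfrak m^n$, and $G$ always occurs multiplied by an element of $\mathfrak m$. Every other derivative $\partial_Z^i$ comes with at least $i+1$ powers of $\epsilon$.

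The iteration $S\mapsto-Z+\int_0^R\mathcal R(S)$ therefore stabilizes in each degree. Its limit is the unique solution of \eqref{eq:S} in this class with $S|_{R=0}=-Z$. If $\lambda=0$, all iterates starting from $-Z$ have entire coefficients.

\medskip\noindent\textbf{Step 2: Identify $r^2S$ with $\phi$.}
Substitute $Z=\epsilon^4\Gamma x$, expand at $R=0$, and put $R=\tau\epsilon^{-2}$. This turns $\tilde\phi=r^2S$ into an element of $\C[x]((\epsilon))[[\tau]]$ with initial value $-\gamma x$. The chain rule gives $r\partial_r=D$, $\partial_x=\epsilon^4\Gamma\partial_Z$ and $\partial_\tau-rx\partial_x=r\partial_R$. Hence
\begin{gather*}
\tilde\phi_\tau-rx\tilde\phi_x=r^3S_R,\qquad \tilde\phi_r=rG,\qquad \tilde\phi_{rr}=(D+1)G,\\
\tilde\phi_x=\Gamma S_Z,\qquad \tilde\phi_{xx}=\epsilon^4\Gamma^2S_{ZZ},\qquad \tilde\phi_{xr}=\epsilon^2\Gamma G_Z .
\end{gather*}
Taylor's formula gives $\tilde\phi(x-Y)-\tilde\phi(x)=\Gamma Y+\Delta$. Since $\gamma<\xi$, expanding $Y^ie^{\Gamma Y}$ at $R=0$ commutes with taking the expectation. So the claim terms of \eqref{eq:S} and \eqref{eq:phi} agree, and \eqref{eq:S} is equation \eqref{eq:phi} for $\tilde\phi$, divided by $r^3$. Uniqueness gives $\tilde\phi=\phi$. \qed

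\subsection{Proof of the Expansion \eqref{eq:expansion}}\label{app:value}

This is a verification argument in the spirit of \cite{KN}. Fix $N$ and $\gamma<\gamma'<\gamma''<\xi$. Let $p\ge1$ bound the degree of $e^{\gamma x}V_N$ in $x$, and put $y=\tau(1+x^2)^p$. We work with $\tau\le1$ and $r\in[r_-,r_+]$.

\medskip\noindent\textbf{Step 1: Bound the residual.}
The vector $e^{\gamma x}(V_{N,x},V_{N,xx},V_{N,xr})$ equals $(\gamma,-\gamma^2,0)+O(y)$. Since $\bar u>\sup_J|\zeta|/\gamma$, there is $y_0>0$ such that, for $y\le2y_0$, we have $e^{\gamma x}V_{N,xx}\le-\gamma^2/2$ and the unconstrained maximizer $u_N$ of $\mathcal L^uV_N$ satisfies $|u_N|\le\bar u$.

In this region the maximum equals $\mathcal HV_N-\partial_\tau V_N$. Its product with $e^{2\gamma x}V_{N,xx}$ lies in $\mathcal P[x,\tau]$ and is divisible by $\tau^N$, because $\hat V$ solves \eqref{eq:HJB}. So the maximum is bounded in absolute value by $C\tau^Ne^{\gamma'|x|}$.

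For $y\ge y_0$ and any $|u|\le\bar u$, the inequality $1\le(y/y_0)^N$ gives
\[
|\mathcal L^uV_N|\le C(1+x^2)^{p+1}e^{-\gamma x}\le C\tau^Ne^{\gamma'|x|}.
\]
Let $\hat u$ be $u_N$ times a smooth cutoff with values in $[0,1]$, equal to $1$ for $y\le y_0$ and to $0$ for $y\ge2y_0$. It is bounded by $\bar u$ and locally Lipschitz, so it defines an admissible control. Everywhere, and for all $|u|\le\bar u$,
\begin{equation}\label{eq:twosided}
\mathcal L^uV_N\le C\tau^Ne^{\gamma'|x|},\qquad \mathcal L^{\hat u}V_N\ge-C\tau^Ne^{\gamma'|x|}.
\end{equation}

\medskip\noindent\textbf{Step 2: Apply It\^o's formula.}
Start from $|x-\bar x|\le1$ and a fixed $r\in J$. Discounting the surplus shows that, for $s\le\varsigma$,
\[
|X_s|\le e^{r_+\tau}\Bigl(C+\sup_{s\le\varsigma}|\mathcal M_s|+C_T-C_t\Bigr),
\]
where $\mathcal M$ is a continuous martingale whose quadratic variation is bounded uniformly over controls. Its supremum has all exponential moments, and $C_T-C_t$ has those of order below $\xi$. For small $\tau$, H\"older's inequality thus gives $\E\sup_{s\le\varsigma}e^{\gamma''|X_s|}\le C$, uniformly over controls.

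The local martingale in It\^o's formula for $V_N$ is therefore a martingale. By \eqref{eq:twosided},
\[
\Bigl|\sup_u\E V_N(\varsigma,X_\varsigma,r_\varsigma)-V_N(t,x,r)\Bigr|\le C\tau^{N+1}.
\]
On $\{\varsigma=T\}$ we have $V_N(\varsigma,X_\varsigma,r_\varsigma)=-e^{-\gamma X_\varsigma}$. On $\{\varsigma<T\}$ the two differ by at most $Ce^{\gamma'|X_\varsigma|}$. The rate has bounded coefficients in $J$, so this event has probability $O(\tau^n)$ for every $n$. H\"older's inequality now gives \eqref{eq:expansion}. \qed

\end{document}
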